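# An Elementary Proof of the Fusion RIP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ayaz and Rauhut showed that incoherence of the subspaces of a fusion frame lowers the number of Bernoulli measurements needed for the fusion restricted isometry property. We give a short, self-contained proof of their theorem from one scalar moment estimate and a union bound over a net. For $N$ subspaces of dimension $k$ and coherence $\lambda$, it shows that $m\gtrsim\delta^{-2}\lambda s(k+\ln(eN/s))$ Bernoulli measurements give $\delta_s\le\delta$ with high probability, which is stronger than the original statement. A separate trace comparison replaces $sk$ by $\ln k$. With an additional logarithmic term, the bound extends to independent subgaussian entries of mean zero and variance one.**

## I. Introduction

In the fusion frame model of compressed sensing [1], a signal has one component in each of $N$ known subspaces, and few components are nonzero. Uniform recovery of such signals follows from the fusion restricted isometry property (fusion RIP). Ayaz and Rauhut [2] proved that Bernoulli matrices have this property with fewer rows when the subspaces are nearly orthogonal. Their proof, and the later one by Ayaz, Dirksen and Rauhut [3], rest on chaining bounds for suprema of chaos processes.

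We show that chaining is unnecessary. For a Bernoulli matrix, the distortion of a signal is a quadratic form in the random signs with zero diagonal, and each of its coefficients carries a factor of the coherence. A fixed signal therefore concentrates so strongly that a union bound over a net suffices. The whole proof is in Section IV. Section V contains two extensions, on which that proof does not depend.

## II. Fusion Frames

Let $W_1,\dots,W_N\subset\mathbb R^d$ be subspaces of dimension $k\ge1$, with orthogonal projections $P_1,\dots,P_N$. They form a *fusion frame* if $\sum_jv_j^2P_j$ is positive definite for some weights $v_j>0$. Our results hold with or without this property. Write $[N]=\{1,\dots,N\}$ and

$$\mathcal H=\{\mathbf x=(x_j)_{j\in[N]}:x_j\in W_j\},\qquad \|\mathbf x\|_2^2=\sum_j\|x_j\|_2^2 .$$

A vector $\mathbf x\in\mathcal H$ is *$s$-sparse* if at most $s$ of its components are nonzero. The operator norm is denoted by $\|\cdot\|$.

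### A. Sparse Recovery Problem

A matrix $A=(a_{ij})\in\mathbb R^{m\times N}$ produces the measurements

$$\mathbf{A_P}\mathbf x=\Big(\sum_ja_{ij}x_j\Big)_{i\in[m]},\qquad \mathbf x\in\mathcal H,$$

where $\mathbf{A_P}$ is the block matrix $(a_{ij}P_j)$. To reconstruct $\mathbf x$, one minimizes $\sum_j\|z_j\|_2$ over all $\mathbf z\in\mathcal H$ with $\mathbf{A_P}\mathbf z=\mathbf{A_P}\mathbf x$. We call $A$ a *Bernoulli matrix* if its entries are independent uniform signs.

### B. Relation with Previous Work

The argument of [2] combines the chaos bound of Krahmer, Mendelson and Rauhut [4] with Dudley's integral, Maurey's empirical method and the matrix Bernstein inequality. The closest and simplest earlier proof that we know is that of [3, Theorem 4.4]. It still uses the chaos bound and an entropy integral, together with the dual Sudakov inequality.

Our ingredients are standard, and the contribution is to notice that they suffice here.

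- The diagonal and off-diagonal parts of the Gram matrix $(\langle x_j,x_\ell\rangle)$ are already separated in [3]. Ayaz [5] uses the cancellation of the diagonal for a fixed support.
- Kane and Nelson [6] analyze sparse embeddings through a diagonal-free chaos whose coefficients are controlled by an incoherence condition.
- Termwise comparison with Gaussian moments is a classical route to Khintchine's inequality, and Achlioptas [7] used it for random projections. The resulting estimate (6) is a simple instance of the Hanson–Wright bound [8].
- Deriving an RIP from concentration and a net follows [9], [10].
- The trace argument in Section V is in the spirit of the moment comparisons in [11], [12].

### C. Incoherence Parameter

The *coherence* of the subspaces is $\lambda=\max_{j\ne\ell}\|P_jP_\ell\|\in[0,1]$, with $\lambda=0$ if $N=1$. Since $\langle x_j,x_\ell\rangle=\langle x_j,P_jP_\ell x_\ell\rangle$ for $\mathbf x\in\mathcal H$, we have

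$$|\langle x_j,x_\ell\rangle|\le\lambda\|x_j\|_2\|x_\ell\|_2\qquad(j\ne\ell).\tag{1}$$

## III. Sparse Recovery via the Fusion RIP

**Definition III.1** (Fusion RIP [1])**.** The fusion restricted isometry constant $\delta_s$ of $\tilde{\mathbf A}_{\mathbf P}=m^{-1/2}\mathbf{A_P}$ is the maximum of $\big|\|\tilde{\mathbf A}_{\mathbf P}\mathbf x\|_2^2-1\big|$ over all $s$-sparse unit vectors $\mathbf x\in\mathcal H$.

If $\delta_{2s}<1/3$, the program of Section II-A recovers every $s$-sparse signal [1]. Because $\delta_s=\delta_N$ for $s\ge N$, we take $s\in[N]$ throughout. The theorem to be reproved is the following.

**Theorem III.2** (Ayaz and Rauhut [2, Theorem III.3])**.** *There are universal constants $C,c>0$ with the following property. Let the subspaces have dimension $k$ and coherence $\lambda$, let $A$ be an $m\times N$ Bernoulli matrix, and let $\delta\in(0,1)$. If*

$$m\ge C\delta^{-2}k\sqrt{\lambda s^2+s}\,\ln^4(\max\{N,d\}),\tag{2}$$

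*then $\delta_s\le\delta$ with probability at least $1-2e^{-c\delta^2m}$.*

Our proof gives more.

**Theorem III.3.** *In the setting of Theorem III.2, replace (2) by*

$$m\ge256\,\delta^{-2}\lambda s\big(3k+\ln(eN/s)\big).\tag{3}$$

*Then $\delta_s\le\delta$ with probability at least $1-2e^{-\delta^2m/256}$. In particular, Theorem III.2 holds with $C=5376$ and $c=1/256$.*

For the extensions, call $A$ *$\alpha$-subgaussian* if its entries are independent, have mean zero and variance one, and satisfy $\mathbb P(|a_{ij}|>t)\le2e^{-t^2/(2\alpha^2)}$ for all $t>0$.

**Theorem III.4.** *Let the subspaces have dimension $k$ and coherence $\lambda$, and let $\delta,\varepsilon\in(0,1)$.*

*(i) If $A$ is Bernoulli and*
$$m\ge256\,\delta^{-2}\lambda\big(5s\ln(eN/s)+\ln k\big),$$
*then $\delta_s\le\delta$ with probability at least $1-2e^{-\delta^2m/256}$.*

*(ii) If $A$ is $\alpha$-subgaussian and*
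$$m\ge2^{20}\alpha^4\delta^{-2}\big(\lambda s\ln(eN/s)+\lambda\ln k+\ln(2N/\varepsilon)\big),$$
*then $\delta_s\le\delta$ with probability at least $1-\varepsilon$.*

For comparison, [3, Theorem 4.4] requires

$$m\gtrsim\alpha^4\delta^{-2}\max\{(\ln^2s+\lambda s)(k+\ln N),\ \ln\varepsilon^{-1}\}.$$

Part (ii) implies that result for $s\ge2$. It also confirms the expectation in [3, Remark 3.3] that linear dependence on $k$ is not needed.

## IV. Proof of Theorems III.2 and III.3

Expanding the square and using $a_{ij}^2=1$ gives

$$\|\mathbf{A_P}\mathbf x\|_2^2-m\|\mathbf x\|_2^2=Q(\mathbf x),\qquad Q(\mathbf x):=\sum_{i=1}^m\sum_{j\ne\ell}a_{ij}a_{i\ell}\langle x_j,x_\ell\rangle .\tag{4}$$

If $\lambda=0$, then $Q=0$ and $\delta_s=0$. So assume $\lambda>0$, which forces $N\ge2$.

For $S\subset[N]$ with $|S|=s$, let $\mathcal H_S$ be the $sk$-dimensional space of signals supported in $S$. Let $R_S$ be the maximum of $|Q|$ on its unit sphere. Then $m\delta_s=\max_SR_S$.

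*a) One row:* Fix a unit vector $\mathbf x\in\mathcal H$ and put $t_j=\|x_j\|_2$. One row of $A$ contributes

$$Z=\sum_{j\ne\ell}a_ja_\ell\langle x_j,x_\ell\rangle$$

to $Q(\mathbf x)$, where we have dropped the row index. Let $g_1,\dots,g_N$ be independent standard normal variables. For every integer $q\ge1$,

$$0\le\mathbb Ea_j^q\le\mathbb Eg_j^q.\tag{5}$$

By independence, the same inequalities hold for every monomial in the $a_j$ and the corresponding monomial in the $g_j$. Expand $Z^p$, bound each inner product by (1), and drop the restrictions $j\ne\ell$, which only adds nonnegative terms. This gives

$$|\mathbb EZ^p|\le\lambda^p\sum_{j_1,\dots,j_{2p}}t_{j_1}\cdots t_{j_{2p}}\,\mathbb E[g_{j_1}\cdots g_{j_{2p}}]=\lambda^p\,\mathbb E\Big(\sum_jt_jg_j\Big)^{2p}.$$

The sum $\sum_jt_jg_j$ is standard normal, so the right side equals $\lambda^p(2p-1)!!\le(2\lambda)^pp!$. Since $\mathbb EZ=0$, for $|\theta|\le1/(4\lambda)$ we obtain

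$$\mathbb Ee^{\theta Z}\le1+\sum_{p\ge2}(2\lambda|\theta|)^p\le1+8\lambda^2\theta^2\le e^{8\lambda^2\theta^2}.\tag{6}$$

*b) One support:* Let $T$ be a maximal $1/4$-separated subset of the unit sphere of $\mathcal H_S$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$. Hence $|T|\le9^{sk}$.

On $\mathcal H_S$ we can write $Q(\mathbf x)=\langle M\mathbf x,\mathbf x\rangle$ with $M$ self-adjoint and $\|M\|=R_S$. Every unit vector $\mathbf x\in\mathcal H_S$ is within $1/4$ of some $\mathbf y\in T$, and then

$$|Q(\mathbf x)-Q(\mathbf y)|=|\langle M(\mathbf x-\mathbf y),\mathbf x+\mathbf y\rangle|\le R_S/2 .$$

Thus $R_S\le2\max_{\mathbf y\in T}|Q(\mathbf y)|$. The rows of $A$ are independent, so (6) yields, for $0\le\theta\le1/(8\lambda)$,

$$\mathbb E\cosh(\theta R_S)\le\sum_{\mathbf y\in T}\mathbb E\cosh\big(2\theta Q(\mathbf y)\big)\le9^{sk}e^{32\lambda^2\theta^2m}.\tag{7}$$

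*c) All supports:* Take $\theta=\delta/(64\lambda)$. By Markov's inequality and $\lambda\le1$,

$$\mathbb P(R_S>\delta m)\le2e^{-\theta\delta m}\,\mathbb E\cosh(\theta R_S)\le2\cdot9^{sk}e^{-\delta^2m/(128\lambda)}.\tag{8}$$

There are at most $(eN/s)^s$ supports, and (3) gives $(eN/s)^s9^{sk}\le e^{\delta^2m/(256\lambda)}$. A union bound therefore shows

$$\mathbb P(\delta_s>\delta)\le2e^{-\delta^2m/(256\lambda)}\le2e^{-\delta^2m/256}.$$

Finally, let $L=\ln\max\{N,d\}\ge\ln2$. Then

$$\lambda s\le\sqrt{\lambda s^2+s},\qquad 3k+\ln(eN/s)\le4k+L\le21kL^4 .$$

So (2) with $C=256\cdot21=5376$ implies (3). Both theorems follow. ∎

## V. Proof of Theorem III.4

For any matrix $A$, define $Q$ by the double sum in (4), and define $R_S$ from $Q$ as before. If $\lambda=0$, then $R_S=0$. We therefore assume $\lambda>0$ when estimating $R_S$.

*a) Dependence on $k$:* Fix $S$. Let $G=(G_{j\ell})_{j,\ell\in S}$ have zero diagonal and entries $G_{j\ell}=\sum_ia_{ij}a_{i\ell}$ for $j\ne\ell$. The symmetric block matrix $\mathbf H=(G_{j\ell}P_jP_\ell)_{j,\ell\in S}$ satisfies $\langle\mathbf H\mathbf x,\mathbf x\rangle=Q(\mathbf x)$ on $\mathcal H_S$, so $R_S\le\|\mathbf H\|$. For even $p\ge2$,

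$$\mathbb E\operatorname{tr}\mathbf H^p=\sum_{j_1,\dots,j_p\in S}\mathbb E[G_{j_1j_2}\cdots G_{j_pj_1}]\ \operatorname{tr}\big[(P_{j_1}P_{j_2})\cdots(P_{j_p}P_{j_1})\big].$$

Each expectation on the right is nonnegative by (5), and it vanishes unless cyclically consecutive indices differ. When they do differ, the product of projections has rank at most $k$ and norm at most $\lambda^p$. Its trace is then at most $k\lambda^p$ in absolute value. Consequently,

$$\mathbb ER_S^p\le\mathbb E\operatorname{tr}\mathbf H^p\le k\lambda^p\,\mathbb E\operatorname{tr}G^p\le ks\,\mathbb E(\lambda\|G\|)^p .$$

Now $\|G\|$ is the quantity $R_S$ of the scalar model $W_j=\mathbb R$, which has dimension and coherence equal to one. Sum the series of $\cosh$ and apply (7) to that model with $\theta\lambda$ in place of $\theta$. For $0\le\theta\le1/(8\lambda)$ this gives

$$\mathbb E\cosh(\theta R_S)\le ks\,\mathbb E\cosh(\theta\lambda\|G\|)\le ks\,9^se^{32\lambda^2\theta^2m}.\tag{9}$$

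Thus (8) holds with $ks\,9^s$ in place of $9^{sk}$. Since

$$(eN/s)^s\,ks\,9^s\le\exp\big(5s\ln(eN/s)+\ln k\big),\tag{10}$$

the union bound of Section IV proves (i).

*b) Subgaussian entries:* The proofs of (6), (7) and (9) use only independence of the entries and (5). For unbounded entries, termwise integration in (6) is justified because the even moment bounds give $\mathbb Ee^{|\theta Z|}\le2\,\mathbb E\cosh(\theta Z)<\infty$.

Let $A$ be $\alpha$-subgaussian. Integrating the tail bound gives $\mathbb Ea_{ij}^{2q}\le2(2\alpha^2)^qq!$, and the case $q=1$ shows $\alpha\ge1/2$. Let $A'$ be an independent copy of $A$, and put $B=(A-A')/(4\alpha)$. The entries of $B$ are independent and symmetric, with

$$\mathbb Eb_{ij}^{2q}\le(2\alpha)^{-2q}\,\mathbb Ea_{ij}^{2q}\le2^{1-q}q!\le(2q-1)!!\qquad(q\ge1).$$

So $B$ satisfies (5), and hence (9).

We now indicate the underlying matrix in the notation. Because $Q$ has no diagonal terms, $Q_A(\mathbf x)=16\alpha^2\,\mathbb E[Q_B(\mathbf x)\mid A]$. It follows that

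$$R_S(A)/(16\alpha^2)\le\mathbb E[R_S(B)\mid A].$$

By Jensen's inequality, $R_S(A)/(16\alpha^2)$ obeys the final bound in (9). Apply the Markov step (8) to this variable, with $\delta/(32\alpha^2)<1$ in place of $\delta$. Together with (10), this gives

$$\mathbb P\Big(\max_SR_S(A)>\frac{\delta m}2\Big)\le2\exp\Big(5s\ln(eN/s)+\ln k-\frac{\delta^2m}{2^{17}\alpha^4\lambda}\Big)\le\frac\varepsilon2 .$$

The diagonal terms no longer cancel. Instead we have

$$\delta_s\le\frac1m\max_SR_S(A)+\Delta,\qquad \Delta=\max_j\Big|\frac1m\sum_i(a_{ij}^2-1)\Big| .$$

The variable $X=(a_{ij}^2-1)/(2\alpha^2)$ is centered. For $p\ge2$,

$$\mathbb E|X|^p\le\frac{\mathbb Ea_{ij}^{2p}+1}{(2\alpha^2)^p}\le\frac{2\,\mathbb Ea_{ij}^{2p}}{(2\alpha^2)^p}\le2^pp! .$$

As in (6), $\mathbb Ee^{\theta X}\le e^{8\theta^2}$ for $|\theta|\le1/4$. Chernoff's bound with $\theta=\pm\delta/(64\alpha^2)$ and a union bound over the columns yield

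$$\mathbb P(\Delta>\delta/2)\le2Ne^{-\delta^2m/(512\alpha^4)}\le\varepsilon/2 .$$

Adding the two failure probabilities proves (ii). ∎
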